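\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\rate}{\mathsf{rate}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Differentially Private Generalized Linear Models\\ Beyond the Euclidean Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the excess population risk of $(\epsilon,\delta)$-differentially private linear prediction under smooth, convex, non-negative losses. For $n$ samples in dimension $d$, Arora, Bassily, Guzm\'an, Menart and Ullah proved the bound
\[
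\tilde O\Big(\frac{R}{\sqrt n}+R^2\min\Big\{\frac{\sqrt d}{n\epsilon},\frac1{(n\epsilon)^{2/3}}\Big\}\Big),
\]
where $R=\|w^*\|_2\|\cX\|_2\ge1$ is the product of the Euclidean norms of the risk minimizer and of the features. We prove the same bound with $R=\|w^*\|_p\|\cX\|_q$, for every $1\le p\le2$ and $1/p+1/q=1$. For fixed $1<p<2$, the earlier bounds grow polynomially with $d$, while ours stays bounded as $d\to\infty$. At the cost of factors polylogarithmic in $d$, one algorithm attains the minimum over $p$ with no knowledge of $w^*$. We prove a matching lower bound for every $p\le2$, in all parameters and up to logarithmic factors. At $p=2$ it closes the gap in the dependence on $\|w^*\|$ left by Arora et al. Finally, we show that for $p>2$ no algorithm with linear output has a dimension-free rate.
\end{abstract}

\section{Introduction}
Differential privacy (DP) usually makes high dimensional learning expensive. In convex optimization it adds an error that grows like the square root of the dimension. Linear prediction is a known exception: when the learner may output a vector of any length, this growth can be avoided.

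Without privacy, dimension-free learning of linear predictors is possible in every $\ell_p$ geometry with $1<p\le2$, and the right choice of $p$ can save a polynomial factor in the dimension. We show that, for smooth losses, this remains true under privacy, and we find the optimal rate.

\subsection{Related Work}
Over a Euclidean ball, private convex optimization has a privacy error of order $\sqrt d/(n\epsilon)$ \cite{BST14}. For Lipschitz generalized linear models (GLMs) with unconstrained output, Jain and Thakurta \cite{JT14} and Song et al.\ \cite{SSTT21} removed the dimension.

The closest work is that of Arora et al.\ \cite{ABGMU22} on smooth non-negative GLMs. They prove the Euclidean bound quoted in the abstract, using Gaussian noise and random projections. Their lower bound on the privacy error is $\min\{R\sqrt d/(n\epsilon),R^{4/3}/(n\epsilon)^{2/3}\}$, which is smaller than their upper bound by a power of $R$. In low dimension their bounds on the statistical error also differ by a factor of up to $R$.

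For $p=1$, private Frank--Wolfe methods attain $(n\epsilon)^{-2/3}$ on smooth losses, with factors of $\log d$ \cite{TTZ15,AFKT21}. See \cite{BGM21} for non-smooth GLMs with $p\in\{1,2\}$. For $1<p<2$, optimization over the $\ell_p$ ball has privacy error of order $\sqrt d/(n\epsilon)$, and this is optimal when the output must lie in the ball \cite{BGN21,AFKT21,GLLST23}. Reducing to $p=2$ or $p=1$ multiplies $R$ by $d^{1/2-1/q}$ or $d^{1/q}$, respectively. We know of no earlier bound for $1<p<2$ that avoids a polynomial dependence on $d$.

For the statistical error we rely on the non-private theory of smooth losses of Srebro, Sridharan and Tewari \cite{SST10}.

\subsection{Our Contributions}
Let the loss be $H$-smooth and at most $Y^2$ at zero. Let $\|\cX\|_q$ bound the $\ell_q$ norm of the features, and let $\cE$ denote excess population risk. Section~\ref{sec:prelim} has the definitions. Put
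\begin{equation}\label{eq:rate}
\rate(R)=\frac{RY}{\sqrt n}+\min\Big\{\frac{\sqrt d\,R(R+Y)}{n\epsilon},\ \frac{R^{4/3}(R+Y)^{2/3}}{(n\epsilon)^{2/3}}\Big\}.
\end{equation}
The upper bound of \cite{ABGMU22} is $\tilde O(\rate(\sqrt H\|w^*\|_2\|\cX\|_2))$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
Geometry & Earlier bounds & This paper\\ \hline
$p=1$ & $\tilde O\big(\frac{B^2}{\sqrt n}+B^2\Psi\big)$ \cite{AFKT21} & $\tilde\Theta\big(\frac B{\sqrt n}+B^2\Psi\big)$\\ \hline
$1<p<2$ & $\tilde O\big(\frac{B^2}{\sqrt n}+\frac{B^2\sqrt d}{n\epsilon}\big)$ \cite{AFKT21,GLLST23} & $\tilde\Theta\big(\frac B{\sqrt n}+B^2\Psi\big)$\\ \hline
$p=2$ & $\tilde O\big(\frac B{\sqrt n}+B^2\Psi\big)$, not matched in $B$ \cite{ABGMU22} & $\tilde\Theta\big(\frac B{\sqrt n}+B^2\Psi\big)$\\ \hline
\end{tabular}
\caption{Excess risk when $H=Y=\|\cX\|_q=1$ and $\|w^*\|_p\le B$ with $B\ge1$. Here $\Psi=\min\{\sqrt d/(n\epsilon),(n\epsilon)^{-2/3}\}$. All entries are capped at $1$.}
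\end{table}

\paragraph{Smooth non-negative GLMs.} Our main result is the following.

\begin{theorem}\label{thm:main}
Let $1\le p\le2$, $B>0$ and $R=\sqrt HB\|\cX\|_q$.
\begin{enumerate}
\item[(a)] There is an $(\epsilon,\delta)$-DP algorithm whose output $\hat w\in\R^d$ satisfies
\[
\E\,\cE(\hat w)\le2\min_{\|u\|_p\le B}\cE(u)+\tilde O(\rate(R)).
\]
The hidden factor is $\mathrm{polylog}(nd/\delta)$, uniformly in $p$. For fixed $1<p\le2$ it can be taken to be $C_p\,\mathrm{polylog}(n/\delta)$, with no dependence on $d$.
\item[(b)] Let $d\ge2$ and $\delta\le1/n$. Over problems with $\|w^*\|_p\le B$, the optimal excess risk of $(\epsilon,\delta)$-DP algorithms with output in $\R^d$ is $\min\{Y^2,R^2,\rate(R)\}$, up to the factor hidden in (a).
\end{enumerate}
\end{theorem}

The first term in (a) vanishes when $\|w^*\|_p\le B$. The lower bound in (b) loses only an absolute constant.

\paragraph{The range of $p$.} Theorem~\ref{thm:large} shows that for each $p>2$ the excess risk is at least a constant once $d$ is a sufficiently large polynomial in $n\epsilon$. So Theorem~\ref{thm:main} does not extend beyond $p=2$.

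\paragraph{Model selection.} Theorem~\ref{thm:adapt} chooses both $p$ and $B$ privately. Up to logarithmic factors, it replaces $\|w^*\|_2\|\cX\|_2$ in the bound of \cite{ABGMU22} by $\min_{1\le p\le2}\|w^*\|_p\|\cX\|_q$.

For example, let $H=Y=1$, let $\cX$ be the unit ball of $\ell_3$, and let $w^*=e_1+d^{-2/3}(1,\dots,1)$. The product of norms is at least $d^{1/6}$ for $p=2$ and at least $d^{1/3}$ for $p=1$, but at most $2$ for $p=3/2$. When $d\ge n^3$, all the earlier upper bounds above are trivial. Ours is $\tilde O(n^{-1/2}+(n\epsilon)^{-2/3})$.

\subsection{Techniques}
\paragraph{Upper bounds.} For $q>2$, a feature vector of unit $\ell_q$ norm may have Euclidean norm $d^{1/2-1/q}$, so adding dense noise to the predictor is too costly. We release a sparse random vector instead. It is a sum of scaled coordinate vectors, which we call atoms, with independent Poisson multiplicities.

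The difficulty is that a Poisson count is private only if its mean changes by a small \emph{ratio} between neighboring datasets. Stability in norm does not give this. We therefore solve one convex program for two predictors. The first is an ordinary linear predictor, and only it sees the labels. The second is a combination of clipped atoms that is trained to imitate the first. Joint convexity makes their difference very stable on the sample. An entropic regularizer then expresses the logarithm of each Poisson mean through this difference, which gives the required control of ratios.

Several ingredients are borrowed. Sampling atoms is Maurey's method \cite{Pis81}, and sparsification of $\ell_p$ inner products appears in communication complexity \cite{ABF23}. Privacy from sampling exponential weights is used in \cite{HRU13,GGP24}, and capped weights are used in private boosting \cite{BCS20}. Training a private predictor to imitate non-private ones is the idea of \cite{PAEGT17}. Our contribution is the joint program and its stability analysis.

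\paragraph{Lower bounds.} We use the fingerprinting method in the form of \cite{DSSUV15}. Isotropic examples with label zero act as a ridge penalty and stop the learner from using a long output. One more coordinate is pinned at a large value, which lets bounded labels act like labels of size $R+Y$. The statistical lower bound modifies a one-dimensional example of \cite{SST10}.

\section{Preliminaries}\label{sec:prelim}
Throughout, $n\ge2$, $0<\epsilon\le1$, $0<\delta<1$ and $1/p+1/q=1$. We write $t_+=\max\{t,0\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\paragraph{Risk minimization.} A dataset $S=((x_i,y_i))_{i\le n}$ is drawn i.i.d.\ from a distribution $\cD$. The features lie in a known bounded set $\cX\subset\R^d$, and $\|\cX\|_q=\sup_{x\in\cX}\|x\|_q$. We write $L$ for the population risk and $\hL_S$, or $\hL$, for the empirical risk. The excess risk is $\cE(w)=L(w)-\inf_{v\in\R^d}L(v)$. A minimizer of $L$ over $\R^d$, if there is one, is denoted by $w^*$. For functions of $x$, let $\ip fg_S=\frac1n\sum_if(x_i)g(x_i)$ and $\|f\|_S^2=\ip ff_S$.

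\paragraph{Generalized linear models.} The loss of $w$ on $(x,y)$ is $\phi_y(\ip wx)$. Each $\phi_y:\R\to[0,\infty)$ is convex, has an $H$-Lipschitz derivative, and satisfies $\phi_y(0)\le Y^2$. Our $Y$ is the parameter $\|\mathcal Y\|$ of \cite{ABGMU22}.

\paragraph{Differential privacy.} Two datasets are neighbors if one example is replaced. An algorithm is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on any two neighbors satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$.

\paragraph{Normalization.} Divide $x$ by $\|\cX\|_q$, $w$ by $B$, and the loss by $R^2=HB^2\|\cX\|_q^2$. This gives a problem with $H=B=\|\cX\|_q=1$ and with $Y/R$ in place of $Y$. We call such a problem \emph{normalized}. Since \eqref{eq:rate} is homogeneous of degree two in $(R,Y)$, it suffices to treat normalized problems. For these we put
\[
\cW=\{w:\|w\|_p\le1\},\qquad \cE_{\cW}=\min_{u\in\cW}\cE(u),\qquad G=1+2Y.
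\]
The self-bounding inequality $(\phi_y')^2\le2\phi_y$ and smoothness give $|\phi_y'|\le G$ on $[-1,1]$. For $1<p\le2$, the function $\frac{q-1}2\|w\|_p^2$ is differentiable and $1$-strongly convex with respect to $\|\cdot\|_p$ \cite{BCL94}.

\section{Smooth Non-negative GLMs for $p\le2$}
\subsection{Upper Bounds}\label{sec:upper}
In this subsection the problem is normalized and $1<p\le2$. Two lemmas serve both regimes. The first says that it is enough to imitate a good predictor in mean square.

\begin{lemma}\label{lem:mid}
For all $v,w\in\R^d$, we have $\cE(v)\le2\cE(w)+\E_x\ip{v-w}x^2$.
\end{lemma}
\begin{proof}
Smoothness gives $L(v)+L(2w-v)\le2L(w)+\E_x\ip{v-w}x^2$. Now use $L(2w-v)\ge\inf L$.
\end{proof}

The second follows from \cite{SST10} and standard concentration inequalities.

\begin{lemma}\label{lem:uc}
Let $0<\beta\le1/2$ and $\kappa=q\ln^3(n/\beta)/n$. There is $\xi_\beta=O(Y\sqrt\kappa+\kappa)$ such that, with probability at least $1-\beta$,
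\begin{gather}
\big|(\min_{\cW}\hL-\hL(0))-(\min_{\cW}L-L(0))\big|\le\xi_\beta,\label{eq:value}\\
L(w)-\min_{\cW}L\le2\big(\hL(w)-\min_{\cW}\hL\big)+\xi_\beta\quad\text{for all }w\in\cW.\label{eq:uniform}
\end{gather}
Moreover, with $\xi=Y\sqrt{q\ln^3n/n}+q\ln^3n/n$, every random $w\in\cW$ satisfies
\begin{equation}\label{eq:gen}
\E\,\cE(w)\le\cE_{\cW}+2\,\E\big[\hL(w)-\min_{\cW}\hL\big]+O(\xi).
\end{equation}
\end{lemma}

\subsubsection{Low dimensional regime}
Here we use noisy mirror descent, as in \cite{AFKT21,BGN21}. Analyzing it through Lemma~\ref{lem:uc} makes the statistical term proportional to $Y$ instead of $G$.

\begin{theorem}\label{thm:low}
Noisy mirror descent on $\cW$, with the parameters of Appendix~\ref{app:low}, is $(\epsilon,\delta)$-DP and satisfies
\[
\E\,\cE(\hat w)\le\cE_{\cW}+O\Big(\xi+\frac{qG\sqrt{d\ln(2/\delta)}}{n\epsilon}\Big).
\]
\end{theorem}

\subsubsection{High dimensional regime}
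Set
\begin{gather*}
V=23+4\min\Big\{\frac1{2-p},\log_2(4d)\Big\},\qquad \Gamma=150(G+\sqrt V),\qquad \Lambda=q\ln n+\ln\frac2\delta,\\
\lambda=\Big(\frac{8\Lambda\Gamma}{n\epsilon}\Big)^{2/3},\qquad \tau=\sqrt{\Lambda\lambda},
\end{gather*}
where $1/0=\infty$. The privacy error will be of order $V\tau^2$.

\paragraph{Atoms.} An \emph{atom} is a vector $a=\pm he_j$ with $j\in[d]$ and \emph{height} $h\in\{1,2,4,\dots,2^{\lceil\log_2d\rceil}\}$. Its \emph{cap} is $c_a=h^{-q}$. Let $\Pi$ be the box of weight vectors $\pi$ with $0\le\pi_a\le c_a$ for all atoms, and write $|\pi|=\sum_a\pi_a$. Let $z_a(x)$ be $\ip ax$ clipped to $[-1/\tau,1/\tau]$. The \emph{residual} of a pair $(w,\pi)$ is
\[
r_{w,\pi}(x)=\ip wx-\sum_a\pi_az_a(x).
\]

\paragraph{The joint program.} Put $\nu_a=e^{-\Lambda}c_a$ and $\psi_a(t)=\Lambda t+\int_0^t\ln(1+s/\nu_a)\,ds$. Define
\begin{align*}
\Phi_S(w,\pi)&=\tfrac12\|r_{w,\pi}\|_S^2+\lambda\sum_a\psi_a(\pi_a)+7\tau\sum_a\pi_a\big(\|z_a\|_S^2-1\big)_+,\\
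F_S(w,\pi)&=\hL_S(w)+\tfrac{\lambda(q-1)}2\|w\|_p^2+\Phi_S(w,\pi).
\end{align*}
The residual is linear in $(w,\pi)$. Hence $F_S$ is differentiable and strictly convex on $\cW\times\Pi$, and it has a unique minimizer there. The last term of $\Phi_S$ excludes atoms that are large on the sample. The linear part of $\psi_a$ excludes atoms that are very small on the sample, and this is what removes the dependence on $d$.

\begin{algorithm}[h]
\caption{Joint Fit with Poisson Release}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Dataset $S$, loss $\phi$, parameters $p,Y,\epsilon,\delta$
\STATE If $\tau>1$, return $\hat w=0$.
\STATE Compute the minimizer $(w,\pi)$ of $F_S$ over $\cW\times\Pi$.
\STATE For each atom $a$, independently draw $Z_a\sim\mathrm{Poisson}(\pi_a/\tau^2)$.
\ENSURE $\hat w=\tau^2\sum_aZ_a\,a$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:high}
Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-DP and satisfies
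\[
\E\,\cE(\hat w)\le2\cE_{\cW}+O\bigg(\xi+V\Lambda^{5/3}\Big(\frac{G+\sqrt V}{n\epsilon}\Big)^{2/3}\bigg).
\]
Its output has $O((n\epsilon)^{2/3})$ non-zero coordinates in expectation.
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:high}.} Every $w\in\cW$ is a combination of atoms with total weight $O(1)$ that respects the caps. It follows that $\|r_{w,\pi}\|_S=O(\tau)$ at the optimum, on every dataset. The caps bound the variance of $\ip{\hat w}x$ by $V\tau^2$ at every $x$, whether or not it is in the sample. With Lemmas~\ref{lem:mid} and~\ref{lem:uc}, these facts give the risk bound.

For privacy, let $\eta=\Gamma/(\lambda n)$. Replacing one example moves the weights by $\eta^2$ in symmetrized relative entropy. It moves the residual by only $\sqrt\lambda\,\eta$ in $\|\cdot\|_S$. The optimality conditions then show that each $\ln(\pi_a+\nu_a)$ moves by $O(\eta/\sqrt\lambda)$. Making this at most $\epsilon/(2\Lambda)$ is what determines $\lambda$. Appendix~\ref{app:upper} contains the complete proofs for this subsection.

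\subsection{Lower Bounds}\label{sec:lower}
\begin{theorem}\label{thm:lower}
Let $1\le p\le2$, $d\ge2$ and $\delta\le1/n$. Let $H,B,X,Y>0$ and $R=\sqrt HBX$. There is a GLM loss with parameters $H$ and $Y$ that has the following property. For every $(\epsilon,\delta)$-DP algorithm with output $\hat w\in\R^d$, some distribution with $\|x\|_q\le X$ and $\|w^*\|_p\le B$ has
\[
\E\,\cE(\hat w)=\Omega\big(\min\{Y^2,R^2,\rate(R)\}\big).
\]
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:lower}.} For the privacy term we build a least squares problem whose risk is a strongly regularized ridge objective. Its minimizer is nearly proportional to the mean of a product distribution, and fingerprinting shows that this mean cannot be estimated. Outside one coordinate, the entries of each feature vector have equal magnitude, so the same instance works for all $p\le2$. For the statistical term we balance two slopes so that the risk is almost flat on a long interval. The proof is in Appendix~\ref{app:lower}.

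\section{Smooth Non-negative GLMs for $p>2$}\label{sec:large}
When $p>2$, a few coordinate vectors with label zero penalize long outputs much more strongly. The freedom to leave the ball then no longer removes the dimension.

\begin{theorem}\label{thm:large}
Let $2<p\le\infty$, $n\epsilon\ge1$, $d^{1/2-1/p}\ge100n\epsilon$ and $\delta\le\epsilon/\sqrt d$. Consider the loss $\frac12(\ip wx-y)^2$. For every $(\epsilon,\delta)$-DP algorithm with output $\hat w\in\R^d$, some distribution with $\|x\|_q\le1$, $|y|\le1$ and $\|w^*\|_p\le8$ has $\E\,\cE(\hat w)\ge10^{-3}$.
\end{theorem}

Padding with zero coordinates extends the conclusion to all larger $d$ with the same $\delta$. So for fixed $p$, an inverse polynomial $\delta$ in $n$ suffices. The proof is in Appendix~\ref{app:large}.

\section{Adapting to $p$ and $\|w^*\|_p$}\label{sec:adapt}
Like \cite{ABGMU22}, we use a private grid search with penalized scores. We select among balls, before any predictor is trained. Each ball is scored by its least empirical risk, which has bounded sensitivity. This avoids validating the Poisson output, whose loss may be heavy tailed.

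\begin{theorem}\label{thm:adapt}
Let $n\ge4$ and $n\epsilon\ge1$. For $u\in\R^d$, put
\[
\bar R(u)=\max\Big\{\frac Y{n\epsilon},\ \min_{1\le p\le2}\sqrt H\|u\|_p\|\cX\|_q\Big\}.
\]
There is an $(\epsilon,\delta)$-DP algorithm, given no information about $w^*$, that satisfies
\[
\E\,\cE(\hat w)\le\inf_{u\in\R^d}\Big\{2\cE(u)+\mathrm{polylog}(nd/\delta)\cdot\rate(\bar R(u))\Big\}.
\]
In particular, $\E\,\cE(\hat w)=\tilde O(\rate(\bar R(w^*)))$ whenever $w^*$ exists.
\end{theorem}

The algorithm and its analysis are in Appendix~\ref{app:adapt}.

\appendix
\section{Missing Proofs from Section~\ref{sec:upper} (Upper Bounds)}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:uc}}
The worst-case Rademacher complexity of the linear predictors in $\cW$ is $\mathfrak R\le\sqrt{q/n}$ \cite{KST08}.

Suppose first that $Y\ge1$. Then $G\le3Y$, and the functions $\phi_y(\ip wx)-\phi_y(0)$ with $w\in\cW$ are bounded by $G$. Symmetrization, contraction and the bounded differences inequality show that, with probability $1-\beta$, their empirical and population means differ uniformly by $O(Y\sqrt\kappa)$. This gives \eqref{eq:value} and \eqref{eq:uniform}.

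Now let $Y<1$. We use Theorem~1 of \cite{SST10}. For a non-negative loss whose smoothness and range are $O(1)$, it states that with probability $1-\beta/2$, all $w\in\cW$ satisfy
\[
L(w)\le\hL(w)+O\Big(\sqrt{\hL(w)\kappa'}+\kappa'\Big),\qquad \kappa'=\mathfrak R^2\ln^3n+\frac{\ln(2/\beta)}n=O(\kappa).
\]
It applies here: multiplying $\phi_y$ by a fixed smooth cutoff gives such a loss without changing it on $[-1,1]$. Let $\gamma(w)=\hL(w)-\min_{\cW}\hL$. Since $\hL(w)\le Y^2+\gamma(w)$, we obtain
\begin{equation}\label{eq:sst}
L(w)\le\min_{\cW}\hL+2\gamma(w)+O(Y\sqrt\kappa+\kappa).
\end{equation}
Let $w^\circ$ minimize $L$ on $\cW$. At $0$ and at $w^\circ$ the loss lies in $[0,4]$ and has mean at most $Y^2$. By Bernstein's inequality, $|\hL-L|=O(Y\sqrt\kappa+\kappa)$ at both points with probability $1-\beta/2$. In particular, $\min_{\cW}\hL\le\min_{\cW}L+O(Y\sqrt\kappa+\kappa)$. Together with \eqref{eq:sst} this gives \eqref{eq:uniform}. Taking $\gamma(w)=0$ in \eqref{eq:sst} gives the reverse comparison of the two minima, and hence \eqref{eq:value}.

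For \eqref{eq:gen}, take $\beta=1/n$. On the failure event we still have $L(w)-\min_{\cW}L\le2G$, and $2G/n=O(\xi)$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}
Run $T=n^2$ steps of mirror descent on $\cW$, starting at $0$, with mirror map $\frac{q-1}2\|w\|_p^2$. Use the gradients $\nabla\hL(w_t)+g_t$, where
\[
g_t\sim\mathcal N(0,\sigma^2I),\qquad \sigma=\frac{6Gd^{1/2-1/q}\sqrt{T\ln(2/\delta)}}{n\epsilon}.
\]
Output the average iterate.

The empirical gradient has $\ell_2$ sensitivity at most $\Delta=2Gd^{1/2-1/q}/n$. By \cite{BS16}, the composition of $T$ such Gaussian mechanisms is $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-DP with $\varrho=T\Delta^2/(2\sigma^2)$. Here $\varrho=\epsilon^2/(18\ln(2/\delta))$, so the algorithm is $(\epsilon,\delta)$-DP.

Gaussian moment bounds give $\E\|g_t\|_q^2\le qd^{2/q}\sigma^2$. So the noisy gradients have mean squared $\ell_q$ norm at most $Q^2$, where $Q=G+\sqrt q\,d^{1/q}\sigma$. With step size $\sqrt{q/T}/Q$, the standard bound for stochastic mirror descent \cite{NJLS09} is
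\[
\E\big[\hL(\hat w)-\min_{\cW}\hL\big]=O\big(Q\sqrt{q/T}\big)=O\Big(\frac{qG\sqrt{d\ln(2/\delta)}}{n\epsilon}\Big).
\]
Now apply \eqref{eq:gen}. \qed

\subsection{Structure of the Joint Minimizer}
In this subsection and the next, $\tau\le1$, and datasets are arbitrary subject to $\|x_i\|_q\le1$. The definitions give
\begin{equation}\label{eq:params}
\Lambda\ge\max\{1,q/2\},\qquad \tau\ge\sqrt\lambda\ge7n^{-1/3},\qquad \tau^2t\le\lambda\psi_a(t)\le3\tau^2t\quad(0\le t\le c_a).
\end{equation}
Let $\sigma_j=(\frac1n\sum_ix_{ij}^2)^{1/2}$. Since $q\ge2$, Jensen's inequality gives $\sum_j\sigma_j^q\le1$.

\begin{lemma}\label{lem:moments}
For all $\pi\in\Pi$ and $\|x\|_q\le1$,
\[
\sum_a\pi_a|\ip ax-z_a(x)|\le4\tau,\qquad \sum_a\pi_a|\ip ax|\le|\pi|+4,\qquad \sum_a\pi_a\ip ax^2\le|\pi|+V-23.
\]
\end{lemma}
\begin{proof}
Coordinates with $x_j=0$ can be ignored. For $M\ge1$, summing a geometric series over the heights gives
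\[
\sum_{a:|\ip ax|>M}c_a|\ip ax|=2\sum_j|x_j|\sum_{h>M/|x_j|}h^{1-q}\le4M^{1-q}\sum_j|x_j|^q\le\frac4M.
\]
Taking $M=1/\tau$ and $M=1$ proves the first two claims. Similarly,
\[
\sum_{a:|\ip ax|>1}c_a\ip ax^2=2\sum_jx_j^2\sum_{h>1/|x_j|}h^{2-q}\le2\min\Big\{\frac1{1-2^{2-q}},\log_2(4d)\Big\},
\]
because there are at most $\log_2(4d)$ heights. Finally $q-2\ge2-p$, so $1-2^{2-q}\ge(2-p)/2$. The last display is therefore at most $V-23$.
\end{proof}

\begin{lemma}\label{lem:rep}
For every $S$ and $u\in\cW$ there is $\pi^u\in\Pi$ with $\Phi_S(u,\pi^u)\le23\tau^2$.
\end{lemma}
\begin{proof}
For each $j$ with $u_j\ne0$, let $h_j$ be the largest height that is at most $\min\{|u_j|^{1-p},1/\sigma_j\}$. It exists because this minimum is at least $1$. Give the atom $\mathrm{sign}(u_j)h_je_j$ the weight $|u_j|/h_j$, and give all other atoms weight zero. Then $\sum_a\pi_a^ua=u$. The caps hold because $(p-1)(q-1)=1$ implies $|u_j|h_j^{q-1}\le1$.

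By maximality, $1/h_j\le2|u_j|^{p-1}+2\sigma_j+1/d$. H\"older's inequality then gives
\[
|\pi^u|\le2\|u\|_p^p+2\sum_j|u_j|\sigma_j+\|u\|_1/d\le5.
\]
Each atom used has $\|z_a\|_S\le h_j\sigma_j\le1$, so the last term of $\Phi_S$ vanishes. By Lemma~\ref{lem:moments}, the residual is at most $4\tau$ in absolute value. By \eqref{eq:params}, $\Phi_S(u,\pi^u)\le8\tau^2+15\tau^2$.
\end{proof}

Let $(w,\pi)$ minimize $F_S$, and write $r=r_{w,\pi}$. Call an atom \emph{active} if $\pi_a>0$. Define the \emph{score}
\[
s_a=\frac1\lambda\Big(\ip r{z_a}_S-7\tau\big(\|z_a\|_S^2-1\big)_+-\tau^2\Big).
\]

\begin{lemma}\label{lem:structure}
On every dataset, the minimizer has the following properties.
\begin{enumerate}
\item[(i)] $|\pi|\le23$ and $\|r\|_S\le7\tau$. Also $|r(x)|\le28$ whenever $\|x\|_q\le1$.
\item[(ii)] $\hL_S(w)\le\min_{\cW}\hL_S+24\tau^2$.
\item[(iii)] $\ln(1+\pi_a/\nu_a)$ is the projection of $s_a$ onto $[0,\ln(1+e^\Lambda)]$.
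\item[(iv)] Every active atom has $\|z_a\|_S\le2$, and $\tau^{-2}\sum_{a\text{ active}}\nu_a\le\delta/32$.
\end{enumerate}
\end{lemma}
\begin{proof}
Comparing $(w,\pi)$ with $(w,\pi^w)$ gives
\[
\tfrac12\|r\|_S^2+\tau^2|\pi|\le\Phi_S(w,\pi)\le23\tau^2.
\]
Lemma~\ref{lem:moments} then gives $|r(x)|\le1+|\pi|+4\le28$. This proves (i).

For (ii), compare with $(u,\pi^u)$, where $u$ minimizes $\hL_S$ on $\cW$, and use $\lambda(q-1)/2\le\tau^2$.

The partial derivative of $F_S$ in $\pi_a$ at the minimizer is $\lambda(\ln(1+\pi_a/\nu_a)-s_a)$. So (iii) is the optimality condition for $\pi_a\in[0,c_a]$.

An active atom has $s_a>0$. By (i) and the Cauchy--Schwarz inequality,
\[
\|z_a\|_S>\big(\|z_a\|_S^2-1\big)_++\tau/7.
\]
Hence $\tau/7<\|z_a\|_S\le2$. For $a=\pm he_j$ the lower bound forces $h\sigma_j>\tau/7$. Therefore
\[
\sum_{a\text{ active}}c_a\le2\sum_j\sum_{h:\,h\sigma_j>\tau/7}h^{-q}\le3(7/\tau)^q\sum_j\sigma_j^q\le3n^{q/3}.
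\]
Multiply by $\tau^{-2}e^{-\Lambda}\le n^{2/3-q}\delta/98$ and use $q\ge2$ to get (iv).
\end{proof}

\subsection{Stability}
Let $S,S'$ be neighbors. Primes denote quantities computed from $S'$. Let $U$ be the set of atoms that are active for at least one of the two datasets. By Lemma~\ref{lem:structure}(iv),
\begin{equation}\label{eq:U}
\tau^{-2}\sum_{a\in U}\nu_a\le\delta/16.
\end{equation}
Define
\[
m_a=\pi_a+\nu_a,\qquad \Delta_a=\ln\frac{m_a}{m_a'},\qquad J=\sum_a(m_a-m_a')\Delta_a,\qquad \eta=\frac\Gamma{\lambda n}=\frac{\epsilon\sqrt\lambda}{8\Lambda}.
\]

\begin{lemma}\label{lem:stable}
We have $J\le\eta^2$, and $|\Delta_a|\le\epsilon/(2\Lambda)$ for every atom. Moreover, $|r(x)-r'(x)|\le3\sqrt V\eta$ whenever $\|x\|_q\le1$.
\end{lemma}
\begin{proof}
Let $D^2=\|w-w'\|_p^2+J$ and $A(x)=\sum_a|\pi_a-\pi_a'||z_a(x)|$. Since $|\Delta_a|\ge|m_a-m_a'|/\max\{m_a,m_a'\}$, the Cauchy--Schwarz inequality gives
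\begin{equation}\label{eq:A}
A(x)^2\le J\sum_{a\in U}(\pi_a+\pi_a'+\nu_a)z_a(x)^2\le J(2V+1)\le3VJ.
\end{equation}
Here we used Lemma~\ref{lem:moments}, Lemma~\ref{lem:structure}(i), the bound $|z_a|\le1/\tau$, and \eqref{eq:U}. Also
\begin{equation}\label{eq:dr}
|r(x)-r'(x)|\le\|w-w'\|_p+A(x).
\end{equation}

\emph{Stability on average.} Write $\zeta=(w,\pi)$. Adding the optimality conditions for $\zeta$ and $\zeta'$ gives
\begin{equation}\label{eq:vi}
\ip{\nabla F_S(\zeta)-\nabla F_S(\zeta')}{\zeta-\zeta'}\le\ip{\nabla F_{S'}(\zeta')-\nabla F_S(\zeta')}{\zeta-\zeta'}.
\end{equation}
On the left, the residual term contributes $\|r-r'\|_S^2$ and the functions $\psi_a$ contribute $\lambda J$. The norm regularizer contributes at least $\lambda\|w-w'\|_p^2$. The loss contributes a non-negative amount, and the last term of $\Phi_S$, being linear, contributes zero.

On the right, only the replaced example matters. Let $x,x'$ be its two feature vectors. There are three contributions.
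\begin{itemize}
\item The loss contributes at most $2G\|w-w'\|_p/n$.
\item The residual term contributes at most $28(2\|w-w'\|_p+A(x)+A(x'))/n$, by $|r'|\le28$ and \eqref{eq:dr}.
\item The last term of $\Phi_S$ contributes at most $7(A(x)+A(x'))/n$, because $\tau z_a^2\le|z_a|$.
\end{itemize}
With \eqref{eq:A}, inequality \eqref{eq:vi} becomes
\[
\|r-r'\|_S^2+\lambda D^2\le\frac{2G+56+70\sqrt{3V}}nD\le\frac\Gamma nD=\lambda\eta D.
\]
Thus $D\le\eta$ and $\|r-r'\|_S\le\sqrt\lambda\,\eta$. This proves the first claim. The last claim follows from \eqref{eq:A} and \eqref{eq:dr}.

\emph{Stability of each weight.} If $a\notin U$, then $\Delta_a=0$. If $a\in U$, then Lemma~\ref{lem:structure}(iv), applied to $S$ or to $S'$, gives $\|z_a\|_S^2\le4+1/(n\tau^2)\le9$. Projection onto an interval is a contraction, so Lemma~\ref{lem:structure}(iii) gives $|\Delta_a|\le|s_a-s_a'|$. Hence
\begin{align*}
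\lambda|\Delta_a|&\le|\ip{r-r'}{z_a}_S|+|\ip{r'}{z_a}_S-\ip{r'}{z_a}_{S'}|+7\tau\big|\|z_a\|_S^2-\|z_a\|_{S'}^2\big|\\
&\le3\sqrt\lambda\,\eta+\frac{56}{\tau n}+\frac7{\tau n}\le4\sqrt\lambda\,\eta.
\end{align*}
The last step uses $63/n\le\Gamma/n=\lambda\eta$ and $\tau\ge\sqrt\lambda$. So $|\Delta_a|\le4\eta/\sqrt\lambda=\epsilon/(2\Lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:high}}
The claimed bound is $2\cE_{\cW}+O(\xi+V\tau^2)$. If $\tau>1$, the output is constant, and Lemma~\ref{lem:mid} gives $\cE(0)\le2\cE_{\cW}+1$. So assume $\tau\le1$.

\emph{Privacy.} Fix neighbors $S,S'$, and let $P,P'$ be the laws of the counts $(Z_a)_{a\in U}$. All other counts are zero on both datasets. Let $Q,Q'$ be the laws of independent Poisson variables indexed by $U$, with means $m_a/\tau^2$ and $m_a'/\tau^2$. We obtain $Q$ from $P$ by adding independent Poisson variables with means $\nu_a/\tau^2$. By \eqref{eq:U}, $P$ and $Q$ are within total variation distance $\delta/16$. The same holds for $P'$ and $Q'$.

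The log-likelihood ratio of $Q$ to $Q'$ is
\[
\Xi=\sum_{a\in U}\big(Z_a\Delta_a-(m_a-m_a')/\tau^2\big).
\]
Let $t=2\Lambda/\epsilon\ge1$. By Lemma~\ref{lem:stable}, $t|\Delta_a|\le1$. For $|s|\le1$ we have $e^s\le1+s+s^2$ and $s^2\le2s(1-e^{-s})$. Therefore
\begin{align*}
\ln\E_Qe^{t\Xi}&=\tau^{-2}\sum_{a\in U}m_a\big(e^{t\Delta_a}-1-t(1-e^{-\Delta_a})\big)\\
&\le\frac{2t^2}{\tau^2}\sum_{a\in U}m_a\Delta_a^2\le\frac{4t^2J}{\tau^2}\le\frac{4t^2\eta^2}{\tau^2}=\frac1{4\Lambda}\le1.
\end{align*}
Markov's inequality gives $Q(\Xi>\epsilon)\le e^{1-2\Lambda}\le\delta/2$. So every event $E$ satisfies
\[
P(E)\le Q(E)+\frac\delta{16}\le e^\epsilon Q'(E)+\frac{9\delta}{16}\le e^\epsilon P'(E)+\frac{(9+e)\delta}{16}\le e^\epsilon P'(E)+\delta.
\]
The output is a fixed function of the counts, so it is $(\epsilon,\delta)$-DP.

\emph{Utility.} Fix $S$ and $x$. By Lemmas~\ref{lem:moments} and~\ref{lem:structure}(i), the variance of $\ip{\hat w}x$ is $\tau^2\sum_a\pi_a\ip ax^2\le V\tau^2$. Its mean $\sum_a\pi_a\ip ax$ is within $|r(x)|+4\tau$ of $\ip wx$. For a fresh example $(x,y)\sim\cD$ this gives
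\[
\E\ip{\hat w-w}x^2\le(V+32)\tau^2+2\,\E\,r(x)^2.
\]
Let $S'$ be $S$ with its first example replaced by $(x,y)$. The minimizer does not depend on the order of the examples, so $\E\,r'(x)^2=\E\|r'\|_{S'}^2\le49\tau^2$. By Lemma~\ref{lem:stable} and $\eta\le\tau$,
\[
\E\,r(x)^2\le98\tau^2+18V\tau^2.
\]
Hence $\E\ip{\hat w-w}x^2=O(V\tau^2)$. Lemma~\ref{lem:structure}(ii) and \eqref{eq:gen} give $\E\,\cE(w)\le\cE_{\cW}+48\tau^2+O(\xi)$. Lemma~\ref{lem:mid} now gives the risk bound.

Finally, $\E\sum_aZ_a\le23/\tau^2=O((n\epsilon)^{2/3})$, which bounds the expected support size. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Normalize the problem. For $1<p\le2$, run whichever of Theorems~\ref{thm:low} and~\ref{thm:high} has the smaller error term. The term $q\ln^3n/n$ in $\xi$ is absorbed because $\rate(1)\ge1/n$. This proves (a) with a hidden factor polynomial in $q$, $V$ and $\log(n/\delta)$. For fixed $1<p<2$, both $q$ and $V$ are bounded independently of $d$.

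For a bound that is uniform over $p\in[1,2]$, note that $V=O(\log(2d))$. If $q$ exceeds $q_0=2\lceil\ln(2d)\rceil$, use $q_0$ and its conjugate exponent instead. This enlarges the ball of radius $B$, and $\|\cX\|_{q_0}\le d^{1/q_0}\|\cX\|_q\le2\|\cX\|_q$.

To avoid $\log d$ at $p=2$, use the output perturbation method of \cite{ABGMU22} in place of Algorithm~\ref{alg:main}. It minimizes $\hL(w)+\frac{\lambda_0}2\|w\|_2^2$ on $\cW$ and adds $\mathcal N(0,\sigma^2I)$. This is $(\epsilon,\delta)$-DP for a suitable $\sigma=O(G\sqrt{\ln(2/\delta)}/(\lambda_0n\epsilon))$. By \eqref{eq:gen} and Lemma~\ref{lem:mid}, its excess risk is at most $2\cE_{\cW}+O(\xi+\lambda_0+\sigma^2)$. Take $\lambda_0=(G/(n\epsilon))^{2/3}$.

For (b), return to the original scale and let $\|w^*\|_p\le B$. Non-negativity and Lemma~\ref{lem:mid} give $\cE(0)\le\min\{Y^2,R^2\}$. Together with (a), this is the upper bound. The lower bound is Theorem~\ref{thm:lower}. \qed

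\section{Missing Proofs from Sections~\ref{sec:lower} and~\ref{sec:large} (Lower Bounds)}\label{app:lower}

\subsection{Fingerprinting}
Let $\theta$ be uniform on $[-1,1]^k$. Given $\theta$, let $\chi\in\{\pm1\}^k$ have independent coordinates and mean $\theta$. Write $\bar\theta=\theta/\sqrt k$ and $\bar\chi=\chi/\sqrt k$. Let $\cD_\theta$ be a mixture of the following form. With probability $\rho$, the example is a fixed function of a fresh $\chi$. Otherwise it is drawn from a law that does not depend on $\theta$. The next lemma is the standard fingerprinting argument \cite{DSSUV15}, and we include its proof.

\begin{lemma}\label{lem:fp}
If $f$ is the output of an $(\epsilon,\delta)$-DP algorithm on $S\sim\cD_\theta^n$, and $\|f\|_2\le1$ always, then
\[
\E\ip f{\bar\theta}\le\rho n\big(\epsilon/\sqrt k+2\delta\big).
\]
\end{lemma}
\begin{proof}
Condition on the set $I$ of examples that come from the first component, and on all other examples. Let $g(\theta)=\E[f\mid\theta]$ and $T_i=\ip f{\chi_i-\theta}$. Differentiating the product law gives
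\[
\sum_{i\in I}\E[T_i\mid\theta]=\sum_j(1-\theta_j^2)\,\partial_jg_j(\theta).
\]
Integration by parts yields $\sum_{i\in I}\E T_i=2\E\ip f\theta$.

Fix $i\in I$. Let $f'$ be the output when $\chi_i$ is replaced by a fresh draw, and let $T_i'=\ip{f'}{\chi_i-\theta}$. Given $\theta$, the vectors $f'$ and $\chi_i$ are independent. So $\E T_i'=0$ and $\E(T_i')^2\le1$, and therefore $\E(T_i')_+=\E(-T_i')_+\le1/2$. Both $|T_i|$ and $|T_i'|$ are at most $2\sqrt k$. Privacy gives
\[
\E(T_i)_+\le e^\epsilon\E(T_i')_++2\sqrt k\,\delta,\qquad \E(-T_i)_+\ge e^{-\epsilon}\E(-T_i')_+-2\sqrt k\,\delta.
\]
Hence $\E T_i\le2\epsilon+4\sqrt k\,\delta$. Sum over $I$ and use $\E|I|=\rho n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
It suffices to treat the two summands of $\rate(R)$ separately, each capped at $\min\{Y^2,R^2\}$. By rescaling, we may fix $H,B,X$ in each part, as long as $Y>0$ is arbitrary.

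\paragraph{The privacy term.} Take $H=1$, $B=X=2$ and the loss $\frac12(\ip wx-y)^2$. Put $N=n\epsilon$, $g=1+Y$ and
\[
k=\min\big\{d-1,\lceil(N/g)^{2/3}\rceil\big\},\qquad \mu=\frac13\min\Big\{Y^2,\frac1k,\frac{g\sqrt k}N\Big\},\qquad \rho=\frac\mu{30g}.
\]
Then $\mu=\Omega(\min\{Y^2,1,g\sqrt d/N,(g/N)^{2/3}\})$. So it is enough to prove a lower bound of $\Omega(\mu)$.

The features are supported on $k+1$ coordinates. On these coordinates write
\[
w=(t,\,k^{1/2-1/p}v),\qquad x=(x_0,\,k^{1/p-1/2}b),\qquad v,b\in\R^k.
\]
Then $\ip wx=tx_0+\ip vb$. Since $p\le2$, we have $\|w\|_p\le|t|+\|v\|_2$. If the entries of $b$ have equal magnitude, then $\|x\|_q\le|x_0|+\|b\|_2$. Let $s$ be uniform on $\{\pm1\}^k$, and define $\cD_\theta$ by
\[
(x_0,b,y)=\begin{cases}
(\sqrt{3\mu},\,0,\,\sqrt{3\mu})&\text{with probability }1/3,\\
(0,\,\sqrt{3\mu}\,s,\,0)&\text{with probability }1/3,\\
(-1,\,\bar\chi,\,Y)&\text{with probability }\rho,\\
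(0,\,0,\,0)&\text{otherwise.}
\end{cases}
\]
By the choice of $\mu$, we have $\|x\|_q\le2$ and $|y|\le Y$. With $\omega=(t-1,v)$ and $\zeta=(-1,\bar\chi)$, the risk is
\[
L=\frac\mu2\|\omega\|_2^2+\frac\rho2\,\E_\chi\big(\ip\omega\zeta-g\big)^2.
\]
Let $\Sigma=\E_\chi\zeta\zeta^\top$, so that $0\preceq\Sigma\preceq2I$. The minimizer satisfies
\[
30\,\omega^*=\Big(I+\frac\Sigma{30g}\Big)^{-1}(-1,\bar\theta).
\]
Consequently $\|\omega^*\|_2\le\sqrt2/30$, which gives $\|w^*\|_p\le2$. Also $\|30v^*-\bar\theta\|_2\le2\sqrt2/30<0.1$.

Let $\hat v$ be the $v$-part of the algorithm's output. Then $\cE(\hat w)\ge\frac\mu2\|\hat v-v^*\|_2^2$. Let $f$ be the projection of $30\hat v$ onto the Euclidean unit ball. We have $\rho\le\frac1{90}\min\{1,\sqrt k/N\}$ and $\delta\le1/n$, so Lemma~\ref{lem:fp} gives $\E\ip f{\bar\theta}\le1/30$. Since $\E\|\bar\theta\|_2^2=1/3$,
\[
\E\|f-\bar\theta\|_2^2\ge\frac13-\frac1{15}>\frac14.
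\]
On the other hand, $\|f-\bar\theta\|_2\le30\|\hat v-v^*\|_2+0.1$. So $\E\|\hat v-v^*\|_2^2\ge(0.4/30)^2$, and some $\theta$ has $\E\,\cE(\hat w)=\Omega(\mu)$.

\paragraph{The statistical term.} Take $H=B=X=1$. Let $x=e_1$ always, and let the labels be $+$ and $-$. We define two distributions $\cD_+$ and $\cD_-$.

If $Y\ge1$, let
\[
\phi_\pm(t)=Y^2\pm Yt+\tfrac12\big(|t|-\tfrac12\big)_+^2.
\]
These functions have minimum $(Y^2-Y)/2\ge0$. Under $\cD_\pm$, the label $+$ has probability $(1\pm\gamma)/2$, where $\gamma=\frac14\min\{1/Y,1/\sqrt n\}$. The risk has slope $\pm\gamma Y$ on $[-\frac12,\frac12]$. Its minimizer is $\mp(\frac12+\gamma Y)\in[-1,1]$.

If $Y<1$, let
\[
\phi_+(t)=\int_0^t\min\{s_+,\tfrac14\}\,ds,\qquad \phi_-(t)=\tfrac{Y^2}4(1-t)+\tfrac12\big(t-\tfrac12\big)_+^2.
\]
Both are non-negative. Put $\rho_0=Y^2/(1+Y^2)$ and $\gamma=\frac18\min\{\rho_0,\sqrt{\rho_0/n}\}$. Under $\cD_\pm$, the label $+$ has probability $\rho_0\pm\gamma$. The risk has slope $\pm\gamma(1+Y^2)/4$ on $[\frac14,\frac12]$. Its derivative is negative at $0$ and positive at $1$, so its minimizer lies in $[0,1]$.

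In both cases the losses are convex, $1$-smooth and at most $Y^2$ at zero. The two risks have slopes $\pm\alpha$ on a common interval of length at least $1/4$, where $\alpha=\Omega(\min\{1,Y^2,Y/\sqrt n\})$. By convexity, the two excess risks sum to at least $\alpha/4$ at every point.

The bound $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$ gives $\mathrm{KL}(\cD_+\|\cD_-)\le1/n$ in both cases. By Pinsker's inequality, $\cD_+^n$ and $\cD_-^n$ are within total variation distance $1/\sqrt2$. So for any algorithm, the two expected excess risks sum to at least $(1-1/\sqrt2)\alpha/4$. \qed

\subsection{Proof of Theorem~\ref{thm:large}}\label{app:large}
Let $k=d$, $c=10^{-3}$ and $\mu=cd^{-2/p}$. The assumptions give $d\ge10^4$ and $\mu d\ge10(n\epsilon)^2\ge1$. Define $\cD_\theta$ as follows. With probability $1/2$, the example is $(d^{-1/q}\chi,1)$. Otherwise it is $(\sqrt{2c}\,e_j,0)$, with $j$ uniform in $[d]$. In the variable $v=d^{1/p-1/2}w$, the risk is
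\[
L=\tfrac12v^\top Dv+\tfrac14\big(\ip v{\bar\theta}-1\big)^2,\qquad D=\mu I+\tfrac1{2d}\,\mathrm{diag}(1-\theta_j^2).
\]
The diagonal entries of $D$ lie in $[\mu,2\mu]$. The minimizer is $v^*=D^{-1}\bar\theta/(2+\bar\theta^\top D^{-1}\bar\theta)$.

Call $\theta$ \emph{good} if $\|\bar\theta\|_2^2\ge1/4$. By Chebyshev's inequality, this fails with probability at most $13/d$. For good $\theta$ we have $|v_j^*|\le2|\bar\theta_j|/\|\bar\theta\|_2^2\le8/\sqrt d$, so $\|w^*\|_p\le8$. Evaluating the risk at $v=\bar\theta/\|\bar\theta\|_2^2$ gives $\min L\le4\mu\le4c$.

Suppose that an algorithm has expected excess risk at most $c$ for every good $\theta$. For such $\theta$ its expected risk is at most $5c$, so
\[
\E[\mu\|\hat v\|_2^2\mid\theta]\le10c,\qquad \E[(\ip{\hat v}{\bar\theta}-1)^2\mid\theta]\le20c.
\]
Let $f=\sqrt\mu\,\hat v$ if this vector has Euclidean norm at most $1$, and let $f=0$ otherwise. For good $\theta$, the Markov and Cauchy--Schwarz inequalities give
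\[
\E[\ip f{\bar\theta}\mid\theta]\ge\sqrt\mu\,\big(1-10c-\sqrt{20c}\big)\ge0.8\sqrt\mu.
\]
For all other $\theta$ we have $\ip f{\bar\theta}\ge-1$. Using $\mu d\ge1$ and $d\ge10^4$,
\[
\E\ip f{\bar\theta}\ge0.8\sqrt\mu\,(1-13/d)-13/d\ge\sqrt\mu/2.
\]
Lemma~\ref{lem:fp} with $\rho=1/2$ gives $\E\ip f{\bar\theta}\le3n\epsilon/(2\sqrt d)$. Hence $\mu d\le9(n\epsilon)^2$, a contradiction. \qed

\section{Missing Details for Section~\ref{sec:adapt} (Adapting to $p$ and $\|w^*\|_p$)}\label{app:adapt}
\paragraph{The algorithm.} We work in the original scale. Let $m=\lceil\ln(2d)\rceil$. A \emph{candidate} is a pair $c=(q_c,R_c)$ with
\[
q_c\in\{2m/i:1\le i\le m\},\qquad R_c\in\{2^lY/(n\epsilon):0\le l\le\lceil2\log_2n\rceil\}.
\]
There are $K=O(\log(2d)\log n)$ candidates. Let $p_c$ be conjugate to $q_c$, and put
\[
\cW_c=\{w:\sqrt H\|w\|_{p_c}\|\cX\|_{q_c}\le R_c\},\qquad P_c=A\cdot\rate(R_c).
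\]
Here $A$ is a sufficiently large fixed polynomial in $\log(nd/\delta)$. Split $S$ into $S_1,S_2$, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For each candidate, compute
\[
\widetilde M_c=\min_{\cW_c}\hL_{S_1}-\hL_{S_1}(0)+\mathrm{Lap}\Big(\frac{2KR_c(R_c+2Y)}{|S_1|\,\epsilon}\Big)
\]
with independent Laplace noise. Choose $\hat c$ to minimize $\widetilde M_c+2P_c$. Run the algorithm of Theorem~\ref{thm:main}(a) on $S_2$ with the ball $\cW_{\hat c}$.

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
For $w\in\cW_c$ we have $|\phi_y(\ip wx)-\phi_y(0)|\le R_c(R_c+2Y)$. So each $\widetilde M_c$ is $(\epsilon/K,0)$-DP, and $\hat c$ is $(\epsilon,0)$-DP. The two stages use disjoint data, so the whole algorithm is $(\epsilon,\delta)$-DP.

Let $\cE_c=\min_{\cW_c}\cE$. Since $R_c\ge Y/(n\epsilon)$ and $n\epsilon\ge1$, we have $R_c(R_c+Y)/(n\epsilon)=O(\rate(R_c))$. Apply \eqref{eq:value}, rescaled, with $\beta=n^{-6}/(2K)$, together with the Laplace tail bound. For $A$ large enough, with probability at least $1-n^{-6}$,
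\[
|\widetilde M_c-(\cE_c-\cE(0))|\le P_c\quad\text{for all }c.
\]
On this event, $\cE_{\hat c}+P_{\hat c}\le\cE_c+3P_c$ for every $c$.

For $A$ large enough, Theorem~\ref{thm:main}(a) also gives $\E[\cE(\hat w)\mid\hat c]\le2\cE_{\hat c}+P_{\hat c}$. This quantity is always $O(AY^2n^4)$. So the failure event contributes $O(AY^2/n^2)$, which is $O(P_c)$ for every $c$. Therefore
\begin{equation}\label{eq:oracle}
\E\,\cE(\hat w)\le2\cE_c+O(P_c)\quad\text{for every candidate }c.
\end{equation}

Fix $u$, and let $(p,q)$ attain the minimum in $\bar R(u)$. If $\bar R(u)>Y\sqrt n$, then $\rate(\bar R(u))\ge Y^2\ge\cE_c$ for all $c$. The claim then follows from \eqref{eq:oracle} with a candidate of smallest radius.

Otherwise, choose $q_c$ with $0\le1/q_c-1/q\le1/(2m)$. Then $\|u\|_{p_c}\le\|u\|_p$ and $\|\cX\|_{q_c}\le2\|\cX\|_q$. The grid contains a radius $R_c\in[2\bar R(u),4\bar R(u)]$. For this candidate $u\in\cW_c$, so $\cE_c\le\cE(u)$. Also $P_c\le16A\,\rate(\bar R(u))$. Substituting in \eqref{eq:oracle} completes the proof.
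\end{proof}

\end{document}
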